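# Fair-PAC Learning of Cardinal Welfare by Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cousins [2023, thm. 4.4] showed that uniform convergence of utilities implies *fair-PAC learnability* of every weighted power-mean welfare function, with explicit sample complexity for $p>0$, $p=0$, and $p<0$. The difficult step is Hölder continuity of welfare when all utilities move at once and some are near zero. We give a short, self-contained proof of the full theorem. For $p\le0$, an additive error $t$ in a vector with least entry $s$ is a relative error of at most $t/s$, so it costs at most that fraction of the welfare. The welfare is itself bounded by a power of $s$, and $s$ cancels. For $p>0$, subadditivity of $x^p$ suffices. The proof uses no gradients, boundary limits, or concavity of the power mean, and it recovers the original Hölder constants.

## 1 INTRODUCTION

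A welfare function combines the expected utilities of $g$ groups into one objective. A learner sees only estimates of these utilities, so its sample complexity depends on how much welfare amplifies estimation error. For power means with $p\le1$, the amplification is severe when some group has utility near zero. The main theorem of Cousins [2023, thm. 4.4] shows that such objectives are nevertheless *fair-PAC* (FPAC) learnable, and quantifies the cost in terms of $p$ and the least group weight $w_{\min}$.

The original proof differentiates the power mean and evaluates its partial derivatives at the boundary. It uses concavity to locate the worst perturbation of *one* coordinate, and then argues in each regime that perturbing *all* coordinates obeys a corresponding bound (lemmata 3.10, 3.12 & 3.13 there). Two further theorems convert continuity into sample complexity.

Section 3 replaces this analysis with one lemma, which compares two utility vectors directly. No worst case has to be located, and no passage from one coordinate to many is needed. Section 4 deduces the theorem from a union bound and three inequalities. Both proofs appear in full in appx. A, and neither invokes a result from the literature. Our contributions are the following.

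1) We treat $p=0$ and $p<0$ by a single rescaling argument, which uses only monotonicity, homogeneity, and one term of the sum or product that defines welfare.

2) We derive all five items of the theorem. Our learner tolerates per-group estimation error larger than the original by a factor of $2^{1/\alpha-1}$, where $\alpha$ is the Hölder exponent.

## 2 RELATED WORK

Cousins [2021] introduced FPAC learning for malfare ($p\ge1$) and showed that Nash welfare can be hard to estimate. Beliakov et al. [2009] studied Lipschitz properties of means. The theorem and the Hölder constants proved here are due to Cousins [2023], and Cousins [2024] carries such bounds over to robust objectives. The closest later work is by Pardeshi et al. [2026]. They give the Lipschitz constant $u_{\max}/u_{\min}$ for utilities bounded away from zero, and refer to Cousins for sharper bounds. Their constant diverges at the boundary, which is the case our cancellation handles. We know of no earlier proof of the full theorem other than the original.

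Our ingredients have precedents. That monotone homogeneous maps do not amplify *relative* error is their well-known nonexpansiveness in Thompson's metric [Burbanks et al., 2003]. Relative errors are also common in the analysis of Nash regret [Barman et al., 2023]. Our argument for $p>0$ is the standard subadditivity argument, which Roth et al. [2016] use for CES valuations.

Maximizing a lower confidence bound is the familiar pessimism principle. Pardeshi et al. [2026] apply it to monotone welfare, and the chain of inequalities that we use appears in *Illusory Fairness* [2026, thm. 2], which concludes a regret bound for $p\in\{1,-\infty\}$. What we add is the observation that relative error, together with a bound on welfare by the least utility, yields the exact Hölder constants for $p\le0$ up to the boundary.

## 3 ON POWER-MEAN WELFARE

Fix finitely many groups $1,\dots,g$, with positive weights $w_i$ that sum to $1$, and let $w_{\min}\doteq\min_i w_i$. Inequalities between vectors are coordinatewise.

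### 3.1 The Welfare Family

**Definition 3.1** (Power-Mean Welfare). For $\boldsymbol u\in[0,\infty)^g$, let
$$
\mathrm W_p(\boldsymbol u)\doteq\Big(\sum_{i=1}^g w_iu_i^p\Big)^{1/p}\quad(p\ne0),\qquad
\mathrm W_0(\boldsymbol u)\doteq\prod_{i=1}^g u_i^{w_i},
$$
with $\mathrm W_p(\boldsymbol u)\doteq0$ if $p\le0$ and some $u_i=0$.

The formulas show that $\mathrm W_p$ is *monotone*: $\boldsymbol u\le\boldsymbol v$ implies $\mathrm W_p(\boldsymbol u)\le\mathrm W_p(\boldsymbol v)$. It is also *homogeneous*: $\mathrm W_p(a\boldsymbol u)=a\mathrm W_p(\boldsymbol u)$ for $a\ge0$. It maps $[0,r]^g$ into $[0,r]$.

The original theorem concerns a power mean $\mathrm W_p$ that satisfies eight welfare axioms. We prove it for *every* real $p\le1$, which includes all such means. Indeed, the strict monotonicity axiom excludes the limiting cases $p=\pm\infty$. The transfer axiom requires that some transfer which moves the extreme utilities strictly closer, while preserving $\sum_i w_iu_i$, does not lower welfare. This excludes $p>1$ by strict convexity of $x^p$. That the axioms admit only power means is a separate result, which we neither use nor reprove.

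### 3.2 Continuity by Rescaling

For $\lambda>0$ and $\alpha\in(0,1]$, call $\mathrm W$ *$(\lambda,\alpha)$-Hölder* if
$$
|\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol u)|\le\lambda\|\boldsymbol v-\boldsymbol u\|_\infty^\alpha
\qquad\text{for all }\boldsymbol u,\boldsymbol v\in[0,r]^g .
$$

**Lemma 3.2** (Hölder Constants). For each real $p\le1$ and $r>0$, the function $\mathrm W_p$ is $(\lambda,\alpha)$-Hölder with
$$
(\lambda,\alpha)=
\begin{cases}
\big(r^{1-p}/p,\ p\big) & 0<p\le1,\\[2pt]
\big(r^{1-w_{\min}},\ w_{\min}\big) & p=0,\\[2pt]
\big(w_{\min}^{-1/|p|},\ 1\big) & p<0.
\end{cases}\tag{1}
$$

For $p\le0$, with $t=\|\boldsymbol v-\boldsymbol u\|_\infty$ and $s=\min_i v_i$, the argument reads
$$
\mathrm W_p(\boldsymbol v)-\mathrm W_p(\boldsymbol u)\ \le\ \min\{1,t/s\}\cdot\mathrm W_p(\boldsymbol v)\ \le\ (t/s)^\alpha\cdot\lambda s^\alpha\ =\ \lambda t^\alpha .
$$
Thus the relative error can be large only when there is little welfare to lose.

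The constants for $p\le0$ are sharp. To see this, hold all other groups at utility $r$, and move a group of weight $w_{\min}$ from $0$ to $t$. Welfare changes by exactly $\lambda t^\alpha$ if $p=0$, and by $(\lambda-o(1))t$ as $t\to0$ if $p<0$.

## 4 FAIR-PAC LEARNING OF WELFARE

Let $\mathcal H_{\boldsymbol d}$ be a class of hypotheses $h:\mathcal X\to\mathcal Y'$ with complexity parameters $\boldsymbol d$, and let $\mathrm U:\mathcal Y'\times\mathcal Y\to[0,r]$ be a utility function. Group $i$ has an unknown distribution $\mathcal D_i$ on $\mathcal X\times\mathcal Y$. Write
$$
u_i(h)\doteq\mathbb E_{(x,y)\sim\mathcal D_i}\big[\mathrm U(h(x),y)\big],
$$
and let $\hat u_i(h)$ be the corresponding average over an i.i.d. sample from $\mathcal D_i$.

A *sample complexity function* $\mathrm m_{\mathcal H}$ is one for which, under any distribution, $\mathrm m_{\mathcal H}(t,\delta,r,\boldsymbol d)$ samples ensure
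$$
\sup_{h\in\mathcal H_{\boldsymbol d}}|\hat u_i(h)-u_i(h)|\le t
$$
with probability at least $1-\delta$. As in the original theorem, we take empirical maxima to be attained. The remark ending appx. A treats the case where they are not.

**Definition 4.1** (FPAC Learning; Cousins, 2023). The class $\mathcal H$ is *FPAC learnable* for $\mathrm W$ with sample complexity $m$ if the following holds. Some algorithm, given $\mathrm W$, $\boldsymbol d$, $\varepsilon>0$, and $\delta\in(0,1)$, draws at most $m$ samples per group and returns $\hat h\in\mathcal H_{\boldsymbol d}$ such that, for all $\mathcal D_1,\dots,\mathcal D_g$, with probability at least $1-\delta$,
$$
\mathrm W(\boldsymbol u(\hat h))\ge\sup_{h\in\mathcal H_{\boldsymbol d}}\mathrm W(\boldsymbol u(h))-\varepsilon .
$$
Learnability is *uniform* over a family of welfare functions if one bound on $m$ serves the whole family.

Below, $\mathrm{Poly}(x_1,\dots,x_k)$ denotes a quantity at most $C(1+x_1+\dots+x_k)^C$. In the conclusions, $C$ depends only on the assumed bound for $\mathrm m_{\mathcal H}$, and in item 5 also on $c$. The original's roots of index $\alpha$, $p$, $w_{\min}$, and $|p|$ are written as powers.

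**Theorem 4.2** (FPAC Learnability of Power Means). Let $p\in(-\infty,1]$, and suppose $\mathrm m_{\mathcal H}(\varepsilon,\delta,r,\boldsymbol d)\in\mathrm{Poly}(\frac1\varepsilon,\log\frac1\delta,r,\boldsymbol d)$. Let $(\lambda,\alpha)$ be any Hölder constants for $\mathrm W_p$, such as those in (1). Then $\mathcal H$ is FPAC learnable for $\mathrm W_p$ with sample complexity
$$
m\le\mathrm m_{\mathcal H}\big(t,\tfrac\delta g,r,\boldsymbol d\big)
\qquad\text{for every }\ 0<t\le t_0\doteq\tfrac12(\varepsilon/\lambda)^{1/\alpha}.\tag{2}
$$
With the same probability, the same sample estimates the welfare of all $h\in\mathcal H_{\boldsymbol d}$ to within $\varepsilon$. In particular:

1) $m\le\mathrm m_{\mathcal H}\big((\frac{\varepsilon}{2\lambda})^{1/\alpha},\frac\delta g,r,\boldsymbol d\big)$, and $m\in\mathrm{Poly}\big(\lambda^{1/\alpha},\varepsilon^{-1/\alpha},\log\frac1\delta,\log g,r,\boldsymbol d\big)$.

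2) If $p\in(0,1]$, then $m\in\mathrm{Poly}\big(r^{1/p},p^{-1/p},\varepsilon^{-1/p},\log\frac1\delta,\log g,\boldsymbol d\big)$.

3) If $p=0$, then $m\in\mathrm{Poly}\big(r^{1/w_{\min}},\varepsilon^{-1/w_{\min}},\log\frac1\delta,\log g,\boldsymbol d\big)$.

4) If $p<0$, then $m\in\mathrm{Poly}\big(\frac1\varepsilon,w_{\min}^{-1/|p|},\log\frac1\delta,\log g,r,\boldsymbol d\big)$.

5) For each constant $c>0$, we have $m\in\mathrm{Poly}\big(\frac1\varepsilon,g,\log\frac1\delta,r,\boldsymbol d\big)$ uniformly over all $\mathrm W_p$ with $|p|\ge c$ and $w_{\min}\ge c/g$.

**On the choice of learner** Our learner subtracts $t$ from each empirical utility, truncates at $0$, and maximizes welfare. It therefore pays for continuity only once, and its regret is at most $\lambda(2t)^\alpha$. The original learner maximizes empirical welfare directly. Applying the Hölder bound at its output and at a competitor bounds its regret by $2\lambda t^\alpha$, so it too succeeds with the sample size in item 1. That size obeys the polynomial bound of item 1 for each fixed $\alpha$. It does so uniformly in $\alpha$ when $\varepsilon\le\lambda/2$, since then $(2\lambda/\varepsilon)^{1/\alpha}\le(\lambda/\varepsilon)^{2/\alpha}$.

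## 5 CONCLUSION

FPAC learnability of power-mean welfare follows from one direct comparison of utility vectors. For $p\le0$, the Hölder constants, and hence the sample complexity bounds, record how quickly welfare vanishes with the utility of the worst-off group. The same proof applies to any monotone, homogeneous, nonnegative welfare function with $\mathrm W(\boldsymbol v)\le\lambda(\min_i v_i)^\alpha$ on $[0,r]^g$, whether or not it is concave or differentiable.

## Appendix A: Collected Proofs

Appendix A.1 proves the continuity lemma of section 3, and appendix A.2 proves the theorem of section 4. Throughout, $\mathrm W\doteq\mathrm W_p$.

### A.1 Continuity of Power-Mean Welfare

**Lemma 3.2** (Hölder Constants). For each real $p\le1$ and $r>0$, the function $\mathrm W_p$ is $(\lambda,\alpha)$-Hölder with the constants in (1).

*Proof.* Let $\boldsymbol u,\boldsymbol v\in[0,r]^g$ and $t\doteq\|\boldsymbol v-\boldsymbol u\|_\infty$. We may assume $\mathrm W(\boldsymbol v)>\mathrm W(\boldsymbol u)$.

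*Case $p\le0$.* Let $s\doteq v_j$ be the least entry of $\boldsymbol v$. It is positive because $\mathrm W(\boldsymbol v)>0$. Keeping only the $j$th term of the sum, or bounding the other entries in the product by $r$, gives
$$
\begin{aligned}
\mathrm W(\boldsymbol v)&\le(w_js^p)^{1/p}\le w_{\min}^{-1/|p|}\,s&&\text{if }p<0,\\
\mathrm W(\boldsymbol v)&\le r(s/r)^{w_j}\le r(s/r)^{w_{\min}}&&\text{if }p=0.
\end{aligned}
$$
In both cases $\mathrm W(\boldsymbol v)\le\lambda s^\alpha$.

Put $\theta\doteq\min\{1,t/s\}$. For every $i$, we have $u_i\ge0$ and $u_i\ge v_i-t\ge(1-t/s)v_i$. Hence $\boldsymbol u\ge(1-\theta)\boldsymbol v$, and
$$
\begin{aligned}
\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol u)&\le\theta\,\mathrm W(\boldsymbol v)&&\text{monotonicity and homogeneity}\\
&\le(t/s)^\alpha\,\lambda s^\alpha=\lambda t^\alpha&&\text{since }\theta\le\theta^\alpha\le(t/s)^\alpha .
\end{aligned}
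$$

*Case $0<p\le1$.* Averaging $v_i^p\le(u_i+t)^p\le u_i^p+t^p$ with weights $w_i$ gives $\mathrm W(\boldsymbol v)^p-\mathrm W(\boldsymbol u)^p\le t^p$. On $[0,r^p]$, the map $x\mapsto x^{1/p}$ has slope at most $r^{1-p}/p=\lambda$. Thus $\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol u)\le\lambda t^p$. $\square$

### A.2 Sample Complexity of Fair-PAC Learning

**Theorem 4.2** (FPAC Learnability of Power Means, abridged). For every $0<t\le t_0=\frac12(\varepsilon/\lambda)^{1/\alpha}$, a sample of size $\mathrm m_{\mathcal H}(t,\delta/g,r,\boldsymbol d)$ per group suffices for learning and for estimation, and items 1–5 hold.

*Proof.* Draw this many samples from each group. By a union bound, with probability at least $1-\delta$,
$$
\|\hat{\boldsymbol u}(h)-\boldsymbol u(h)\|_\infty\le t\qquad\text{for all }h\in\mathcal H_{\boldsymbol d}.
$$
Assume this event. Every empirical welfare is then within $\lambda t^\alpha\le\varepsilon$ of its true value.

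Define $\ell_i(h)\doteq\max\{0,\hat u_i(h)-t\}$, and return a maximizer $\hat h$ of $\mathrm W(\boldsymbol\ell(h))$. Since $u_i(h)-2t\le\ell_i(h)\le u_i(h)$, every $h\in\mathcal H_{\boldsymbol d}$ satisfies
$$
\begin{aligned}
\mathrm W(\boldsymbol u(\hat h))&\ge\mathrm W(\boldsymbol\ell(\hat h))&&\text{monotonicity}\\
&\ge\mathrm W(\boldsymbol\ell(h))&&\text{choice of }\hat h\\
&\ge\mathrm W(\boldsymbol u(h))-\lambda(2t)^\alpha&&\text{Hölder continuity.}
\end{aligned}
$$
As $\lambda(2t)^\alpha\le\varepsilon$, this proves (2).

The five items follow by substitution. The first bound of item 1 is (2) at $t=(\varepsilon/(2\lambda))^{1/\alpha}\le t_0$. Taking $t=t_0$ instead gives
$$
m\in\mathrm{Poly}\big(K,\log\tfrac1\delta,\log g,r,\boldsymbol d\big),\qquad K\doteq(\lambda/\varepsilon)^{1/\alpha},
$$
which is the second bound. With $R\doteq\max\{1,r\}$, the constants in (1) give
$$
K\le\Big(\frac R{p\varepsilon}\Big)^{1/p}\ \ (p>0),\qquad
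K\le\Big(\frac R\varepsilon\Big)^{1/w_{\min}}\ \ (p=0),\qquad
K=\frac{w_{\min}^{-1/|p|}}\varepsilon\ \ (p<0).
$$
Since $r\le R^{1/\alpha}\le1+r^{1/\alpha}$, these yield items 2–4.

Under the hypotheses of item 5, the first of these bounds is at most $1+(R/(c\varepsilon))^{1/c}$, and the last is at most $(g/c)^{1/c}/\varepsilon$. Both are polynomially bounded for fixed $c$, and neither depends on $p$ or on the weights. $\square$

**Remark** (Unattained maxima). For $t<t_0$, the same proof allows any $\hat h$ whose objective is within $\varepsilon-\lambda(2t)^\alpha>0$ of the supremum, and such an $\hat h$ always exists. Taking $t=t_0/2$ gives all the polynomial bounds with no attainment assumption. Only the endpoint $t=t_0$ of (2) uses an exact maximizer.
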